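# Linear Independence of Neurons Outside a Countable Set of Pairwise Resonances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lamperski showed that the neurons of a hidden layer are linearly independent for almost all parameters, under growth, continuity and Fourier conditions on the activation. We prove a deterministic theorem that needs none of these conditions. For every locally integrable non-polynomial activation, a dependence forces two of the neurons to satisfy one of countably many algebraic conditions. These are specified by a single countable set of real numbers, the same for all widths and input dimensions. The theorem also holds on any connected open set on which no neuron is a polynomial. We use it to determine exactly which sampling distributions give independent neurons almost surely, to treat multi-layer networks, and to obtain persistence of excitation from arbitrarily small periodic motions.**

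## I. Introduction

In random feature regression and in adaptive control, the hidden layer of a network is often frozen and only the output layer is estimated. The model is

$$\psi(x)=v_0+\sum_{i=1}^m v_i\,\sigma(\ell_i(x)),\qquad \ell_i(x)=w_i^\top x+b_i, \tag{1}$$

with input $x\in\mathbb R^n$ and activation $\sigma$. The function $\psi$ determines the coefficients $v_i$ exactly when the constant $1$ and the *neurons* $\sigma\circ\ell_i$ are linearly independent.

Lamperski [1, Theorem 1] proved independence of the neurons on $\mathbb R^n$ for Lebesgue almost all weights and biases. There $\sigma$ has polynomial growth and is continuous almost everywhere. Away from the origin, its Fourier transform must be a function that is continuous and non-zero almost everywhere. This excludes exponential, periodic and band-limited activations. The theorem does not describe the exceptional parameters, and it does not cover bounded domains or singular sampling distributions.

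Our main result, Theorem 1, attaches a countable set $C\subset\mathbb R$ to every locally integrable non-polynomial $\sigma$. A dependence among any number of neurons is possible only if, for some $i\ne j$ and $c,c'\in C$,

$$w_i=c\,w_j\qquad\text{or}\qquad \{\ell_i=c\}=\{\ell_j=c'\}.$$

Theorem 2 then classifies the sampling distributions that give independence almost surely. Every atomless distribution with $w\neq0$ works, unless $\sigma$ is an exponential polynomial or a generalized power function. The theorem gives the exact condition in those two cases as well.

The closest earlier results fall into two groups. First, if a sum of ridge functions with pairwise non-parallel directions vanishes, then under mild regularity every summand is a polynomial [2], [3]. This already gives an almost-everywhere statement for $n\ge2$. It says nothing about parallel weights, which are unavoidable when $n=1$ or when the state moves along a line. That is the difficult case: Vlačić and Bölcskei [4] show that activations can have arbitrarily complicated relations among parallel neurons.

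Second, parallel weights have been treated for special classes of activations [5], [6], for analytic activations [7], [8], and for wavelet generators with prescribed behavior at infinity [9]. Recent work gives precise results for $\tanh$, including parameter derivatives [10], [11]. We know of no earlier countable description of the obstructions for an arbitrary activation.

The main new ingredient is Lemma 3, which says that minimal *differential* relations among neurons cannot be deformed. We combine it with two known techniques: separating complex singularities, as in [5], [12], and comparing growth rates, as in [8].

Section II contains the independence results, Section III applies them to persistence of excitation, and Section IV concludes.

*Notation:* We identify an affine function with its parameters $(w,b)\in\mathbb R^{n+1}$. The group of maps $t\mapsto at+\beta$ with real coefficients and $a\ne0$ is $G$, viewed as an open subset of $\mathbb R^2$. A *rational interval* is a non-empty open interval with rational endpoints. We write $D=d/dt$. Identities between measurable functions on open sets, including statements such as "$\sigma$ is a polynomial", are understood almost everywhere.

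## II. Linear Independence for General Activations

### A. Differential Equations for Generalized Functions

We regard locally integrable functions as generalized functions acting on smooth compactly supported test functions. No growth condition is then needed.

Let $\mathcal A$ be the ring of operators $P=\sum_j p_j(t)D^j$ with complex polynomial coefficients. With the convention $\operatorname{ord}0=-\infty$, we have $\operatorname{ord}(PQ)=\operatorname{ord}P+\operatorname{ord}Q$. Affine changes of variable preserve $\mathcal A$.

Functions $f_1,\dots,f_k$ are *$\mathcal A$-dependent* on an open interval $I$ if $\sum_iP_if_i=0$ on $I$ for some $P_i\in\mathcal A$, not all zero. A single $\mathcal A$-dependent function is called *holonomic*. We say that either property holds *at a point* if it holds on some open interval containing that point.

We use two standard facts about an equation $Pf=0$ of positive order ([13, Section 3.1], [14, Chapter 3]).

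- Near a real point where the leading coefficient is non-zero, every generalized solution is an analytic function.
- A local holomorphic solution extends throughout any complex disc on which the leading coefficient has no zeros.

The next lemma is the classical Ore property of $\mathcal A$ (see [15]), with its usual proof.

***Lemma 1:*** *If $P,Q\in\mathcal A$ and $P\ne0$, there are $U,U'\in\mathcal A$ with $U'\neq0$ and $UP=U'Q$.*

*Proof:* Let $\mathcal A_N$ be the span of the operators $t^iD^j$ with $i+j\le N$. It has dimension $(N+1)(N+2)/2$. Choose $e$ with $P,Q\in\mathcal A_e$. For large $N$, the linear map $(U,U')\mapsto UP-U'Q$ from $\mathcal A_N\times\mathcal A_N$ to $\mathcal A_{N+e}$ has a non-zero kernel. In this kernel, $U'=0$ forces $U=0$. ∎

In particular, finitely many functions that are holonomic at a point are annihilated near it by one non-zero operator. Taking $Q=D$ shows that derivatives of holonomic functions are holonomic.

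***Example 1:*** ReLU, GELU, $\sin$ and $\exp$ are holonomic. Tanh, Sigmoid and SiLU are holonomic at no point. Indeed, an equation would persist for their meromorphic extensions, whose infinitely many poles would all be zeros of the leading coefficient. SoftPlus is also holonomic at no point, since its derivative is Sigmoid.

### B. Two Intermediate Results

The first lemma handles entire functions, with no restriction on their growth.

***Lemma 2:*** *Let $\mathcal F$ be a countable family of non-polynomial entire functions. There is a countable set $\Lambda\subset(0,\infty)$ with the following property. Suppose $k\geq1$, $F_1,\dots,F_k\in\mathcal F$, all $v_i$ and $a_i$ are non-zero, and $|a_i/a_j|\notin\Lambda$ for $i\ne j$. Then, for any $\beta_i$, the function $\sum_iv_iF_i(a_it+\beta_i)$ is not a polynomial.*

*Proof:* For $F\in\mathcal F$, put $M_F(r)=\max_{|z|\le r}|F(z)|$. This function is continuous and strictly increasing, and it grows faster than every power of $r$. By Hadamard's three circles theorem, $\log M_F(e^s)$ is convex in $s$. Since it is also superlinear, its increments over intervals of fixed length tend to infinity. Thus

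$$\lim_{r\to\infty}M_F(\lambda r)/M_F(r)=\infty\qquad\text{for every }\lambda>1. \tag{2}$$

For large $N$, define $\rho_F(N)$ by $M_F(\rho_F(N))=N$. A diagonal argument gives a sequence $N\to\infty$ along which $\rho_F(N)/\rho_H(N)$ converges in $[0,\infty]$ for all $F,H\in\mathcal F$. Let $\Lambda$ be the set of those limits that lie in $(0,\infty)$. From now on, $N$ runs through this sequence.

Write $\rho_i=\rho_{F_i}(N)$ and $R_i=\rho_i/|a_i|$. For $i\ne j$, the limit of $R_j/R_i$ differs from $1$. Some index, say $1$, minimizes $R_i$ for infinitely many $N$. Hence there is $\lambda>1$ with $R_j\ge\lambda^3R_1$ for all $j\ne1$ and all large $N$.

Consider the complex disc $|t|\le\lambda^2R_1$, with $N$ large. For $j\ne1$ we have $|a_jt+\beta_j|\le\rho_j/\lambda+|\beta_j|\le\rho_j$ on this disc, so $|F_j(a_jt+\beta_j)|\le N$. On the other hand, the values of $a_1t+\beta_1$ cover the disc $|z|\le\lambda\rho_1$. If the sum were a polynomial of degree at most $d$, we would obtain

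$$|v_1|M_{F_1}(\lambda\rho_1)\le N\sum_{j\ne1}|v_j|+O(\rho_1^d)=O(M_{F_1}(\rho_1)).$$

This contradicts (2). ∎

Now let $\sigma:\mathbb R\to\mathbb C$ be locally integrable. For $g(t)=at+\beta$ and a test function $\varphi$, the pairing

$$\langle\sigma\circ g,\varphi\rangle=\frac1{|a|}\int\sigma(s)\,\varphi\Big(\frac{s-\beta}{a}\Big)ds$$

is a smooth function of $g\in G$. Differentiating under the integral shows that its derivative in the direction $(\dot a,\dot\beta)$ is

$$\langle X(\sigma\circ g),\varphi\rangle,\qquad X=a^{-1}(\dot a\,t+\dot\beta)D. \tag{3}$$

The operator $X$ has order exactly one whenever the direction is non-zero.

***Lemma 3:*** *Let $I$ be an open interval and $k\ge1$. Let $E(I,k)$ be the set of $g=(g_1,\dots,g_k)\in G^k$ such that*

- *the functions $\sigma\circ g_1,\dots,\sigma\circ g_k$ are $\mathcal A$-independent on $I$, and*
- *$P_0\sigma+\sum_{i=1}^kP_i(\sigma\circ g_i)=0$ on $I$ for some $P_0,\dots,P_k\in\mathcal A$, all non-zero.*

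*Then $E(I,k)$ is countable.*

*Proof:* Fix non-negative integers $d_0,\dots,d_k,e,r$. Let $W$ be the finite-dimensional space of tuples $P=(P_0,\dots,P_k)$ with $\operatorname{ord}P_i\le d_i$ and all coefficients of degree at most $e$. For $h\in G^k$, define a linear map from $W$ to generalized functions on $I$ by

$$\mathcal T_hP=P_0\sigma+\sum_{i=1}^kP_i(\sigma\circ h_i).$$

Let $E'$ consist of the $g\in E(I,k)$ for which $\mathcal T_g$ has rank $r$ and $\ker\mathcal T_g$ contains a tuple with $\operatorname{ord}P_i=d_i$ for every $i$. Countably many sets of this form cover $E(I,k)$. It therefore suffices to show that every point of $E'$ is isolated in $E'$.

Suppose that $g^\nu\to g$ in $E'$, with $g^\nu\ne g$. After passing to a subsequence, $(g^\nu-g)/\|g^\nu-g\|$ converges to a unit vector $\xi\in\mathbb R^{2k}$. Fix $P\in\ker\mathcal T_g$ with $\operatorname{ord}P_i=d_i$ for every $i$.

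We first extend $P$ smoothly to relations at the points $g^\nu$. Let $W'$ be a complement of $\ker\mathcal T_g$ in $W$, so that $\dim W'=r$. Choose test functions $\varphi_1,\dots,\varphi_r$ on $I$ such that

$$B_h:W\to\mathbb C^r,\qquad B_hQ=\big(\langle\mathcal T_hQ,\varphi_s\rangle\big)_{s=1}^r,$$

is invertible on $W'$ when $h=g$. It remains so for $h$ near $g$. Hence

$$P(h)=P-(B_h|_{W'})^{-1}B_hP$$

is smooth near $g$, with $P(g)=P$ and $B_hP(h)=0$. For $h=g^\nu$ with $\nu$ large, the spaces $\ker\mathcal T_h\subset\ker B_h$ both have codimension $r$, so they coincide. Thus $\mathcal T_{g^\nu}P(g^\nu)=0$.

For each test function $\varphi$ on $I$, the smooth function $h\mapsto\langle\mathcal T_hP(h),\varphi\rangle$ vanishes at $g$ and at these $g^\nu$. Its derivative at $g$ in the direction $\xi$ is therefore zero. Let $\dot P\in W$ be the derivative of $P(h)$ in this direction. By (3), we obtain a second relation on $I$:

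$$Q_0\sigma+\sum_{i=1}^kQ_i(\sigma\circ g_i)=0,\qquad Q_0=\dot P_0,\quad Q_i=\dot P_i+P_iX_i. \tag{4}$$

Since $\xi\neq0$, some $X_j$ is non-zero. For this $j$ we have $\operatorname{ord}Q_j=d_j+1$, whereas $\operatorname{ord}Q_0\le d_0$.

By Lemma 1, $UP_0=U'Q_0$ for some $U$ and some $U'\ne0$. Comparing orders gives $\operatorname{ord}U\le\operatorname{ord}U'$. Apply $U$ to $\mathcal T_gP=0$, apply $U'$ to (4), and subtract:

$$\sum_{i=1}^k(UP_i-U'Q_i)(\sigma\circ g_i)=0.$$

By $\mathcal A$-independence, $UP_j=U'Q_j$. Comparing orders now gives $\operatorname{ord}U=\operatorname{ord}U'+1$, a contradiction. ∎

### C. Linear Independence of Non-Resonant Neurons

Let $\ell=(w,b)$ and $\ell'=(w',b')$ be non-constant affine functions. Given $C\subset\mathbb R$, call them *$C$-resonant* if at least one of the following holds:

- **(R1)** $w=cw'$ or $w'=cw$ for some $c\in C$.
- **(R2)** The hyperplanes $\{\ell=c\}$ and $\{\ell'=c'\}$ coincide for some $c,c'\in C$.

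Given $\Gamma\subset G$, call them *$\Gamma$-related* if $\ell'=\gamma\circ\ell$ or $\ell=\gamma\circ\ell'$ for some $\gamma\in\Gamma$.

***Theorem 1:*** *Let $\sigma:\mathbb R\to\mathbb C$ be locally integrable. There are countable sets $C\subset\mathbb R$ and $\Gamma\subset G$, depending only on $\sigma$, with the following property. Let $n,m\ge1$, let $\Omega\subset\mathbb R^n$ be non-empty, open and connected, and let $\ell_1,\dots,\ell_m$ be non-constant affine functions. Suppose that*

$$\sum_{i=1}^mv_i\,\sigma\circ\ell_i=p\quad\text{on }\Omega \tag{5}$$

*for some $v_i\in\mathbb C$ and some polynomial $p$.*

*(a) If no two of the $\ell_i$ are $C$-resonant, then for each $i$, either $v_i=0$ or $\sigma$ is a polynomial on $\ell_i(\Omega)$.*

*(b) If no two of the $\ell_i$ are $\Gamma$-related, then for each $i$, either $v_i=0$ or $\sigma$ is holonomic at every point of $\ell_i(\Omega)$.*

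*Proof:* We begin by constructing the two sets. Let $\Gamma$ consist of all entries of all tuples in the sets $E(I,k)$, where $I$ is rational and $k\ge1$. It is countable by Lemma 3.

For each rational interval $J$ on which $\sigma$ is holonomic, fix $L_J\in\mathcal A$ of positive order with $L_J\sigma=0$ on $J$. Let $Z_J\subset\mathbb C$ be the finite zero set of its leading coefficient. Let $\mathcal F$ be the countable family of non-polynomial entire functions that agree with $\sigma$ on some rational interval, and take $\Lambda$ from Lemma 2. Put

$$C=\{1\}\cup\{\text{slopes of elements of }\Gamma\}\cup\bigcup_J\operatorname{Re}Z_J\cup\Lambda\cup(-\Lambda).$$

We may discard the terms of (5) with $v_i=0$. In Steps 1–3 we take $n=1$, fix $t_0\in\Omega$, and write $f_i=\sigma\circ\ell_i$.

*Step 1: If no two $\ell_i$ are $\Gamma$-related, every $f_i$ is holonomic at $t_0$.*

Suppose not. Choose a non-zero operator that annihilates, near $t_0$, the polynomial $p$ and every $f_i$ that is holonomic at $t_0$. Applying it to (5) shows that the remaining $f_i$ are $\mathcal A$-dependent at $t_0$.

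Among these, choose a minimal subfamily $f_{i_0},\dots,f_{i_k}$ that is $\mathcal A$-dependent at $t_0$. No member is holonomic at $t_0$, so $k\ge1$. By minimality, all operators in a non-trivial relation are non-zero, and $f_{i_1},\dots,f_{i_k}$ are $\mathcal A$-independent on every open interval containing $t_0$.

Change variable to $s=\ell_{i_0}(t)$, and put $g_j=\ell_{i_j}\circ\ell_{i_0}^{-1}$. For a small rational interval $I$ containing $\ell_{i_0}(t_0)$, we get $(g_1,\dots,g_k)\in E(I,k)$. Then $g_1\in\Gamma$, a contradiction.

This proves (b) for $n=1$. Since $\Gamma$-related functions satisfy (R1), Step 1 also applies under the hypothesis of (a). We assume that hypothesis in Steps 2 and 3.

*Step 2: Near $t_0$, every $f_i$ agrees with an entire function.*

Choose a rational interval $J_i\ni\ell_i(t_0)$ on which $\sigma$ is holonomic. Near $t_0$, the function $f_i$ solves an equation whose leading coefficient has zero set

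$$S_i=\{\zeta\in\mathbb C:w_i\zeta+b_i\in Z_{J_i}\}.$$

These sets are pairwise disjoint. Indeed, if $\zeta\in S_i\cap S_j$, then $\ell_i(\operatorname{Re}\zeta)$ and $\ell_j(\operatorname{Re}\zeta)$ both lie in $C$, which gives (R2).

At most one $S_i$ contains $t_0$, so all but at most one of the $f_i$ are analytic near $t_0$. By (5), all of them are.

Let $\Delta$ be the largest open disc centered at $t_0$ on which all their Taylor series converge. The differential equations and (5) hold throughout $\Delta$. Suppose that $\Delta\ne\mathbb C$. Then one of the series has a singular point $\zeta\in\partial\Delta$. At most one $S_i$ contains $\zeta$, and a small disc $B$ centered at $\zeta$ avoids the others. Since $\Delta\cap B$ is connected, all but at most one of the $f_i$ extend holomorphically to $\Delta\cup B$. Equation (5) extends the last one. This contradicts the choice of $\zeta$.

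*Step 3: Near $t_0$, every $f_i$ is a polynomial.*

By Step 2, $\sigma$ agrees near $\ell_i(t_0)$ with an entire function $F_i$, and $\sum_iv_iF_i(w_it+b_i)=p(t)$ on $\mathbb C$. Move the polynomial terms to the right side. Any remaining $F_i$ belong to $\mathcal F$, and the failure of (R1) gives $|w_i/w_j|\notin\Lambda$ for $i\neq j$. By Lemma 2, no terms remain.

As $t_0$ was arbitrary, $\sigma$ is locally a polynomial on the interval $\ell_i(\Omega)$, and hence a polynomial there. This proves (a) for $n=1$.

*Step 4: General $n$.*

Choose a unit vector $z$ with $w_i^\top z\ne0$ for all $i$. In case (a), also require $(w_i-cw_j)^\top z\ne0$ for all $i\ne j$ and $c\in C$. These requirements exclude only countably many hyperplanes. For $y\in\mathbb R^n$, put $\ell_i^y(t)=\ell_i(y+tz)$.

In case (a), no two $\ell_i^y$ satisfy (R1). For given $c,c'$, condition (R2) for $\ell_i^y$ and $\ell_j^y$ reads

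$$\frac{c-\ell_i(y)}{w_i^\top z}=\frac{c'-\ell_j(y)}{w_j^\top z}.$$

The two sides are affine functions of $y$ with different zero sets, so they agree only on a null set. In case (b), $\ell_j^y=\gamma\circ\ell_i^y$ implies $\ell_j(y)=\gamma(\ell_i(y))$, which again holds only on a null set.

Thus the $\ell_i^y$ satisfy the relevant hypothesis for almost every $y$. By Fubini's theorem, for almost every $y$, (5) also holds at almost every point of $\Omega\cap(y+\mathbb Rz)$.

Given $x_0\in\Omega$, take $r>0$ such that $\Omega$ contains the ball of radius $2r$ about $x_0$. Choose $y$ with both properties above, so close to $x_0$ that $\|y-x_0\|<r$ and $\ell_i(x_0)\in\ell_i^y((-r,r))$ for all $i$. Apply the one-dimensional result on $(-r,r)$. It shows that, near $\ell_i(x_0)$, the function $\sigma$ is a polynomial in case (a) and holonomic in case (b). Since $x_0$ was arbitrary and $\ell_i(\Omega)$ is an interval, the proof is complete. ∎

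***Corollary 1:*** *Let $\sigma$ be locally integrable and not a polynomial. Let $(w_1,\dots,w_m)$ avoid a certain countable union of linear subspaces of codimension $n$. Then $1,\sigma\circ\ell_1,\dots,\sigma\circ\ell_m$ are linearly independent on $\mathbb R^n$ for all $(b_1,\dots,b_m)$ outside a countable union of hyperplanes. If $\sigma$ is a polynomial on no open interval, the same parameters give independence on every non-empty open set.*

*Proof:* Exclude the subspaces $w_i=0$ and $w_i=cw_j$, for $i\ne j$ and $c\in C$. For fixed weights, (R2) requires that $w_j=aw_i$ for some $a$ and that $b_j-c'=a(b_i-c)$. Exclude these hyperplanes and apply Theorem 1(a), with $\Omega=\mathbb R^n$ or with $\Omega$ a ball. ∎

Corollary 1 contains [1, Theorem 1]. The activations considered there are locally integrable. They are not polynomials, because the Fourier transform of a polynomial is supported at the origin. Polynomials must be excluded, since their neurons span a finite-dimensional space.

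*Remark 1:* Take $\Omega=\mathbb R^n$, $\sigma$ non-polynomial, and all weights non-zero. Part (a) places the dependent parameters in countably many submanifolds of $\mathbb R^{m(n+1)}$ of codimension $n$. This codimension is attained, and both kinds of resonance are needed. For $\sigma=\exp$, equal weights give a dependence. For ReLU, $\ell_2=a\ell_1$ with $a>0$ gives one. If $\sigma$ fails to be holonomic at even one point, part (b) improves the bound to countably many affine subspaces of codimension $n+1$. This is also optimal, because $\ell_1=\ell_2$ always gives a dependence.

*Remark 2:* The set $C$ must depend on $\sigma$. If $\gamma\in G$ has slope $a\ne1$ and fixed point $c$, then $\sigma(t)=|t-c|$ satisfies $\sigma\circ\gamma=|a|\sigma$. Nor can $C$ always be finite. For every integer $k$ and every $a>0$, we have $\lfloor t+k\rfloor=\lfloor at+k\rfloor$ near $t=0$. Given a finite $C$ and $k\notin C$, this pair is $C$-resonant for only finitely many $a$.

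### D. Random Parameters and Multi-Layer Networks

In the parameter space $\mathbb R^{n+1}$, call a line *vertical* if it has the form $\{u+b:b\in\mathbb R\}$. Call it *radial with center $c$* if it has the form $\{c+au:a\in\mathbb R\}$. In both cases $u$ is a non-constant affine function.

***Lemma 4:*** *Let $\sigma$ and $\Omega$ be as in Theorem 1, and let $V$ be a finite-dimensional space of functions on $\Omega$. Let $S$ be the set of non-constant $\ell$ such that $(\sigma\circ\ell)|_\Omega\in V$ and $\sigma$ is not a polynomial on $\ell(\Omega)$. Then countably many vertical and radial lines cover $S$.*

*Proof:* By Theorem 1(a), a pairwise non-resonant subset of $S$ has at most $\dim V$ elements. Take a maximal one. Every element of $S$ is resonant with one of its members; for the members themselves this holds because $1\in C$.

For fixed $\ell_0$, the functions $\ell$ that satisfy (R1) with $\ell_0$ lie on countably many vertical lines. Those that satisfy (R2) have the form $c+a(\ell_0-c')$ with $c,c'\in C$, and so lie on countably many radial lines. ∎

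An *exponential polynomial* is a finite linear combination of functions $t^ke^{\lambda t}$, with integers $k\ge0$ and $\lambda\in\mathbb C$. Call $\sigma$ a *power function with center $c$* if both $\sigma(c+e^s)$ and $\sigma(c-e^s)$ are exponential polynomials in $s$. Equivalently, on each side of $c$ it is a combination of functions $|t-c|^\lambda\log^k|t-c|$. Examples are ReLU, its powers, LeakyReLU and the step function.

***Theorem 2:*** *Let $\sigma$ be locally integrable and not a polynomial. Let $\ell_1,\ell_2,\dots$ be independent samples from a Borel probability measure $\mu$ on $\mathbb R^{n+1}$. The functions $1,\sigma\circ\ell_1,\dots,\sigma\circ\ell_m$ are almost surely linearly independent on $\mathbb R^n$ for every $m$ if and only if $\mu$ gives zero mass to each of the following sets:*

1. *the set $\{w=0\}$, and every single point;*
2. *every vertical line, if $\sigma$ is an exponential polynomial;*
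3. *every radial line with center $c$, if $\sigma$ is a power function with center $c$.*

*Proof:* The neurons with parameters in any one listed set span a finite-dimensional space. If that set has positive mass, then all $m$ samples fall in it with positive probability. For large $m$ they are then dependent. This proves necessity.

For sufficiency, we use a variant of the classical description of finite-dimensional translation-invariant spaces [16].

*Claim: If uncountably many translates $f(\cdot+b)$, counted by $b$, lie in a finite-dimensional space $V_0$ of locally integrable functions on $\mathbb R$, then $f$ is an exponential polynomial.*

Let $b_0$ be an accumulation point of these values of $b$, and let $\varphi$ be a test function annihilating $V_0$. The zeros of the smooth function $b\mapsto\langle f(\cdot+b),\varphi\rangle$ accumulate at $b_0$, so all its derivatives vanish there. Hence each $D^kf(\cdot+b_0)$ annihilates every such $\varphi$. As $V_0$ is finite-dimensional, each of these derivatives belongs to $V_0$. So $f$ solves a non-trivial equation with constant coefficients, which proves the claim.

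Now fix a finite-dimensional space $V$ of functions on $\mathbb R^n$, and take $S$ from Lemma 4. Suppose that one of the covering lines meets $S$ in an uncountable set. Let $u$ be the affine function defining that line, and let $V_0$ be the space of locally integrable $f$ with $f\circ u\in V$. Then $\dim V_0\le\dim V$.

If the line is vertical, the claim shows that $\sigma$ is an exponential polynomial. If it is radial with center $c$, then after replacing $u$ by $-u$ if necessary, $t\mapsto\sigma(c+e^bt)$ lies in $V_0$ for uncountably many $b$. Substituting $t=\pm e^s$ and applying the claim shows that $\sigma$ is a power function with center $c$.

In either case the line is a listed set. Every other covering line meets $S$ in countably many points. Therefore $\mu(S)=0$.

Almost surely all weights are non-zero. Among such parameters the dependent ones form a closed set, as one sees by normalizing the coefficients and passing to a limit. We may therefore apply Fubini's theorem and induct on $m$, with $V$ the span of $1$ and the first $m-1$ neurons. ∎

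For Lebesgue measure, even local integrability can be dropped. The proof uses Steinhaus's argument, in the form given in [17].

***Proposition 1:*** *Let $\sigma:\mathbb R\to\mathbb C$ be measurable and not a polynomial. For all $n$ and $m$, the functions $1,\sigma\circ\ell_1,\dots,\sigma\circ\ell_m$ are linearly independent on $\mathbb R^n$ for Lebesgue almost all parameters.*

*Proof:* Give measurable functions the topology of convergence in measure on bounded sets. Finite-dimensional subspaces are closed and carry their usual topology. By Lusin's theorem, $f\circ\ell$ depends continuously on a non-constant affine $\ell$. In particular, the parameter sets below are measurable.

We first show that $S=\{g\in G:\sigma\circ g\in V\}$ is null for every finite-dimensional space $V$ of measurable functions on $\mathbb R$. Otherwise, take a counterexample $V$ of least dimension. Choose a compact $S_0\subset S$ of positive right Haar measure, and an open set $O\supset S_0$ of less than twice that measure. For $h$ near the identity, $S_0h\subset O$, so $S_0\cap S_0h$ has positive measure. For $g$ in this intersection, $\sigma\circ g\in V\cap(V\circ h)$. Minimality gives $V\circ h=V$. Hence $V$ is invariant under all maps in $G$ of positive slope.

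Let $F$ be a column vector listing a basis of $V$. Translations act on $V$ as a continuous one-parameter group, so there is a matrix $B$ such that, for each $s$, $F(t+s)=e^{sB}F(t)$ for almost all $t$. By Fubini's theorem, there is one $t$ for which this holds for almost all $s$. Thus $V$ consists of smooth functions and is invariant under $D$.

If $e^{\lambda t}\in V$, then $e^{a\lambda t}\in V$ for all $a>0$, which forces $\lambda=0$. So $D$ is nilpotent on $V$, and $V$ consists of polynomials. Then $\sigma$ is a polynomial, a contradiction.

Now let $V$ be a finite-dimensional space of measurable functions on $\mathbb R^n$. For each unit vector $z$, apply the preceding result to $\{f:f(z^\top x)\in V\}$. Polar coordinates in $w$ show that $\{\ell:\sigma\circ\ell\in V\}$ is null. Fubini's theorem and induction on $m$ finish the proof. ∎

Remark 3 of [1] notes that its theorem does not readily carry over to several hidden layers. The local form of Theorem 1 does. Define the layers by $h^0(x)=x$ and $h^l=\sigma(W_lh^{l-1}+b^l)$, with $\sigma$ applied entrywise. For analytic activations, a closely related full-rank statement for the last hidden layer is due to Holzmüller [7, Theorem 10].

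***Corollary 2:*** *For continuous $\sigma:\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) There is no non-empty open interval on which $\sigma$ is a polynomial.*

*(ii) For all depths and widths, and every connected $K\subset\mathbb R^n$ with more than one point, the constant $1$ and all neurons of all hidden layers are linearly independent as functions on $K$, for almost all parameters.*

*Proof:* Assume (i). The dependent parameters form a closed set, so we may use Fubini's theorem and add the neurons one at a time, layer by layer. Suppose that $1$ and the neurons added so far are independent on $K$, with span $V$.

The next neuron is $\sigma(w^\top h+b)$, where $h$ is the input or the preceding layer. In either case $h$ is non-constant on $K$. Hence, for almost every unit vector $z$, the function $u=z^\top h$ maps $K$ onto an interval with non-empty interior $I$.

The continuous functions $f$ on $u(K)$ with $f\circ u\in V$ form a space of dimension at most $\dim V$. Apply Lemma 4 to their restrictions to $I$. It shows that $\sigma(au+b)\in V$ only for a null set of pairs $(a,b)$. Polar coordinates in $w$ complete the induction.

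Conversely, suppose that $\sigma$ is a polynomial of degree at most $d$ on an open interval $J$. Let $K$ be a compact segment, and take one hidden layer of width $d+1$. For a non-empty open set of parameters, every $\ell_i$ maps $K$ into $J$. The constant and the neurons are then $d+2$ polynomials of degree at most $d$ in one variable, so (ii) fails. ∎

## III. Application to Persistence of Excitation

### A. Periodic Trajectories

Let $\sigma$ be real and continuous, and let $\Phi(x)$ be the vector listing $1$ and all hidden neurons. A trajectory $x_t$ is *persistently exciting* if there are $T>0$ and $0<\alpha\le\beta$ such that

$$\alpha I\preceq\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt\preceq\beta I\qquad\text{for all }\tau\ge0. \tag{6}$$

Corollary 1 of [1] obtains (6) when the state repeatedly traverses a segment whose position and length depend on the network. In the next result the motion is prescribed first, and it may be arbitrarily small.

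***Proposition 2:*** *A continuous, non-constant, periodic trajectory $\hat x_t$ is persistently exciting in each of the following cases.*

*(a) There is one hidden layer, and the orbit contains a segment $\{y+sz:s\in J\}$, where $J$ is a non-empty open interval. The functions $s\mapsto\ell_i(y+sz)$ are non-constant, no two are $C$-resonant, and no neuron is a polynomial on the segment.*

*(b) The activation is a polynomial on no open interval, the depth and widths are arbitrary, and the parameters avoid a null set determined by the orbit.*

*Proof:* Let $T$ be a period. The integral in (6) is then a fixed positive semidefinite matrix $M$. If $v^\top Mv=0$, continuity gives $v^\top\Phi=0$ on the orbit. This forces $v=0$, by Theorem 1(a) in case (a) and by Corollary 2 in case (b). So $M$ is positive definite. ∎

### B. Tracking a Reference

Excitation passes from a reference to any state that tracks it. This principle appears in [18] and [1, Corollary 2].

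***Corollary 3:*** *In either case of Proposition 2, every continuous trajectory $x_t$ with $x_t-\hat x_t\to0$ is persistently exciting.*

*Proof:* Both trajectories remain in a compact set, on which $\Phi\Phi^\top$ is bounded and uniformly continuous. The integral in (6) for $x_t$ therefore tends to $M$ as $\tau\to\infty$. It is at least $M/2$ for all $\tau$ beyond some $\tau_0$. Then (6) holds for all $\tau\ge0$ with horizon $T+\tau_0$. ∎

## IV. Conclusion

For any locally integrable non-polynomial activation, every dependence among non-constant neurons involves a pairwise resonance from a fixed countable list. This gives optimal codimension bounds for the dependent parameters, an exact criterion for random sampling, and extensions to bounded domains and multi-layer networks.

Two questions remain open. The proof gives no procedure for computing $C$ for a general activation. We also do not know whether Theorem 1(a) holds for all measurable activations, as the almost-everywhere statement does.
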